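# EXACT SHORTEST PATHS AMONG DISJOINT POLYHEDRA IN TIME $2^{O(n)}L^{O(1)}$

Claude

*Autonomous unpublished manuscript*

Consider pairwise disjoint polyhedral obstacles in three-dimensional space, bounded by closed surfaces with $n$ triangles in all. We prove that the shortest paths from a given point follow only $2^{O(n)}$ different sequences of edges and vertices. For $L$-bit integer coordinates, this yields an exact shortest-path algorithm running in time $2^{O(n)}L^{O(1)}$, in place of $n^{O(n)}L^{O(1)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor.

*Keywords:* Shortest path, polyhedral obstacle, exact algorithm, edge sequence, forbidden permutation

## 1. Introduction

A shortest path among polyhedral obstacles in space is a broken line that bends on edges and vertices. To find it we must choose the edges, their order, and a point on each. Papadimitriou [10] gave a fully polynomial approximation scheme for the problem, and Clarkson [5] one that is nearly quadratic in the number $n$ of faces. The exact problem is NP-hard, as Canny and Reif showed [4]. The first exact algorithm, due to Sharir and Schorr [13], was doubly exponential. Reif and Storer [11] reduced the time to $2^{n^{O(1)}}$, and Canny [3] placed the problem in PSPACE through the existential theory of the reals. With Renegar's decision procedure [12], this approach takes time $n^{O(n)}L^{O(1)}$, where $L$ is the number of bits in a coordinate. We know of no better bound for general obstacles.

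The factor $n^{O(n)}$ is the price of trying all orders of the edges. Dynamic programming over subsets does not remove it, because a partial path can end anywhere on an edge, and each order could be the best one for a different endpoint. So we must ask how many orders really occur. The construction in [4] has $2^{\Omega(n)}$ edge sequences of shortest paths from one source, while the obvious upper bound is $2^{O(n\log n)}$.

We close this gap for pairwise disjoint polyhedra bounded by triangulated surfaces. *The shortest paths from one source have only $2^{O(n)}$ edge sequences.* No convexity, general position or bound on the coordinates is needed. Consequently an exact shortest path, and indeed the whole shortest-path map of the source, can be computed in time $2^{O(n)}L^{O(1)}$.

We start from two ingredients of [10]: edges are subdivided by polynomially many points, and a shortest path never leaves an edge and returns to it. We extend the second fact from one path to all paths from the source. It then implies that a subdivision point close to a piece of a path separates the faces usable before that piece from those usable after it. This permits divide and conquer. Where no such point is available, we show that two paths cannot visit the same edges in very different orders, since one would supply a shortcut for the other. The Marcus–Tardos theorem on forbidden permutations [8] finishes the count.

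Section 2 contains the count and Section 3 the algorithm. Section 4 gives a matching conditional lower bound and discusses what remains open.

## 2. The number of shortest paths

A *scene* is a set of pairwise disjoint compact polyhedra, each a 3-manifold with boundary. The boundaries are triangulated, with $n$ triangles in all, and two triangles meet in a common edge, in a common vertex, or not at all. The free space $F$ is the complement of the interiors of the polyhedra, so it contains every triangle. We write $|xy|$ for Euclidean distance and $d(x,y)$ for distance within $F$. Fix a source $s\in F$ and let $\varphi(x)=d(s,x)$. Points unreachable from $s$ are ignored.

A *breakpoint* of a path is a point where its direction changes, and a *link* is a maximal straight piece. The breakpoints of a shortest path lie on vertices and open edges. At a breakpoint on an open edge with direction $v$, the unit directions $w,w'$ of the two links satisfy [13]

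$$w\cdot v=w'\cdot v. \tag{1}$$

In particular, neither link is parallel to the edge. The *signature* of a shortest path is the sequence of vertices and open edges containing its breakpoints. It has no repetitions, since between two points of one edge the path would run along that edge.

A *window* is a subpath of a shortest path from $s$ whose ends are breakpoints or ends of that path. It may be a single point. Its signature includes those of its ends that are breakpoints. The *excess* of a subpath from $p$ to $q$ is $\operatorname{ex}(p,q)=d(p,q)-|pq|$. By the triangle inequality, excess is superadditive along a shortest path.

We borrow the causal order of special relativity. An *event* is a pair $(x,\tau)\in\mathbb R^3\times\mathbb R$. Write $(x,\tau)\prec(x',\tau')$ if $\tau'-\tau>|xx'|$, and use $\preceq$ for the weak inequality. These relations are transitive and take no account of obstacles. For $z\in F$, put $\hat z=(z,\varphi(z))$. The events $\hat z$ along a shortest path from $s$ form a $\preceq$-chain.

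**Lemma 1.** *If $z,z'$ lie in one triangle, then $\hat z\prec\hat z'$ is impossible.*

**Proof.** The segment $zz'$ lies in $F$, so $\varphi(z')-\varphi(z)\le|zz'|$. □

A *list* $B$ is a set of triangles. Its edges and vertices are those of its triangles, and we write $W=|B|$. We say that $B$ *covers* a window from $p$ to $q$ if it contains every triangle having a point $z$ with $\hat p\preceq\hat z\preceq\hat q$. It then covers all subwindows too.

For every edge $f$ of the scene, fix orthonormal coordinates $(\xi,h)\in\mathbb R^2\times\mathbb R$ whose $h$-axis is the line of $f$. We call $h$ the *height*. If an edge $g$ is not perpendicular to $f$, its line consists of the points $(\xi_g(h),h)$, with $\xi_g$ affine. A *gap function* is a coordinate of $\xi_g-\xi_{g'}$, for two such edges of $B$. For each edge $f$ of $B$, we place *marks* on the line of $f$ at the following heights:

(a) the heights of the vertices of $B$;

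(b) the isolated zeros of $\det(\xi_{g'}-\xi_g,\ \xi_{g''}-\xi_g)$, for such edges $g,g',g''$ of $B$;

(c) the isolated zeros of $i\ell-j\ell'$, for gap functions $\ell,\ell'$ and integers $|i|,|j|\le10^{12}W^3$.

The set $Z(B)$ of marks has size $O(W^{11})$, contains the vertices of $B$, and grows with $B$. A window from $p$ to $q$ is *pinned* by $B$ if some $z\in Z(B)$ satisfies $|pz|+|zq|<d(p,q)$. Equivalently, $\hat p\prec(z,\tau)\prec\hat q$ for some mark $z$ and some $\tau$. A single link is never pinned.

**Lemma 2.** *There is a family of $2^{O(n)}$ sequences of lists $(B_1,\dots,B_k)$, each with $k+\sum|B_i|=O(n)$, that has the following property. For every shortest path from $s$, there is a sequence in the family and a division of the path into $k$ consecutive windows such that the $i$th window is covered by $B_i$ and not pinned by $B_i$.*

**Proof.** We apply a recursive procedure to a window and a list $A$, beginning with the whole path and all triangles.

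Among the minimal subwindows pinned by $A$, choose a maximal family with no links in common. For each member, from $p$ to $q$, choose an event $m=(z,\tau)$ with $z\in Z(A)$ and $\hat p\prec m\prec\hat q$. These events form a chain. Let $A(m)$ consist of the triangles of $A$ that have a point $x$ with $\hat x\prec m$. This set grows along the chain.

Let $m'$ be the last event of the chain with $|A(m')|\le|A|/2$, and $m''$ the first with $|A(m'')|>|A|/2$. Call these events *separators* and their windows *buffers*. Recurse on the part before the buffer of $m'$ with list $A(m')$, and on the part after the buffer of $m''$ with list $A\setminus A(m'')$. The part between the buffers is the *core* of this call, and $A(m'')\setminus A(m')$ is its *class*.

If $m'$ does not exist, we omit the first recursive call, extend the core to the start of the window, and read $A(m')$ as $\emptyset$. If $m''$ does not exist we do likewise at the other end, reading $A(m'')$ as $A$. By maximality, the core is not pinned by $A$. An empty list has no marks and causes no further calls.

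List sizes at least halve. Hence the calls with $2^j\le|A|<2^{j+1}$ have disjoint lists, and there are at most $n/2^j$ of them. For a fixed mark $z$, the set $A((z,\tau))$ is monotone in $\tau$ and takes at most $|A|+1$ values. Over all paths, therefore, a call with a given nonempty list can divide that list in only $(2|A|)^{O(1)}$ ways. Since $\sum_j(j+2)n/2^j=O(n)$, there are $2^{O(n)}$ possible sequences of classes.

For a given path, let $C_0,\dots,C_r$ be the classes and $m_1\prec\dots\prec m_r$ the separators, in path order. The classes partition the triangles, and $r=O(n)$. By construction, a triangle in $C_j$ has a point whose event precedes $m_{j+1}$, and none whose event precedes $m_j$. Conditions involving $m_0$ or $m_{r+1}$ are void. Together with Lemma 1, this shows that

$$z\in T\ \text{ and }\ m_i\prec\hat z\prec m_j\quad\Longrightarrow\quad T\in C_i\cup\dots\cup C_{j-1}.$$

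Thus $C_j$ covers the $j$th core, and $C_{j-1}\cup C_j$ covers the buffer of $m_j$. Each of these lists is contained in the list $A$ of the call that created the core or buffer. By minimality, a buffer consists of a window not pinned by $A$, followed by one link. Divide every buffer in this way. The resulting lists have total size at most $5n$. □

It remains to count the signatures of unpinned windows. Let a window run from $p$ to $q$, with length $D$ and excess $E$. Call it *clear* for $B$ if $B$ covers it, $E>0$, and no mark of $B$ lies in the ellipsoid

$$\Omega=\{x:\ |px|+|xq|\le D+10^6E\}.$$

We refer to arc length from $p$ as *time*. The *lens* at time $\tau\in[0,D]$ is

$$\Lambda(\tau)=\{x:\ |px|\le\tau,\ |xq|\le D-\tau\}.$$

If $\hat p\preceq\hat z\preceq\hat q$, then $z\in\Lambda(\varphi(z)-\varphi(p))$.

**Lemma 3.** (i) *A window covered and not pinned by $B$ can be divided into $O(1)$ clear windows and single links.*

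(ii) *Every point within distance $100\operatorname{diam}\Lambda(\tau)$ of $\Lambda(\tau)$ lies in $\Omega$.*

**Proof.** (i) Assume there are at least two links, and let $p=x_0,\dots,x_k=q$ be their ends. Take the largest $i$ with $\operatorname{ex}(p,x_i)\le\operatorname{ex}(x_i,q)$. Then $i<k$. Set the link $x_ix_{i+1}$ aside. We treat the part before it, the other part being symmetric.

Let $\alpha=\operatorname{ex}(p,x_i)$. If $\alpha=0$, this part has at most one link. Otherwise, divide it greedily into maximal windows of excess at most $\alpha/(2\cdot10^6)$. The union of two consecutive pieces exceeds this bound, so superadditivity allows only $O(1)$ pieces. If $x$ lies in the ellipsoid of a piece from $p'$ to $q'$, then

$$|px|+|xq|\le|pp'|+d(p',q')+\alpha/2+|q'q|\le D+\alpha/2-\operatorname{ex}(q',q)<D.$$

So $x$ is not a mark.

(ii) By symmetry assume $0<\tau\le D/2$. If $\tau<E$, then $\operatorname{diam}\Lambda(\tau)\le2E$, and the claim follows from the triangle inequality.

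Suppose $\tau\ge E$, so that $|pq|\ge D/2$. Let $u$ be the unit vector from $p$ towards $q$. Points of the lens satisfy $\tau-E\le u\cdot(x-p)\le|px|\le\tau$, which gives $\operatorname{diam}\Lambda(\tau)\le4\sqrt{\tau E}$. The point $a=p+(\tau/D)(q-p)$ lies in the lens, at distance at least $\tau/2$ from $p$ and $q$. The points in question have the form $x=a+v$ with $|v|\le404\sqrt{\tau E}$. Adding the inequalities

$$|px|\le|pa|+u\cdot v+\frac{|v|^2}{2|pa|},\qquad |xq|\le|aq|-u\cdot v+\frac{|v|^2}{2|aq|}$$

gives $|px|+|xq|\le|pq|+2|v|^2/\tau\le D+10^6E$. □

For a clear window and an edge $f$ of $B$, let $I(f)$ be the set of times whose lens meets $f$. By convexity it is a closed interval, possibly empty. If it is nonempty, the line of $f$ meets $\Omega$ within one bounded open interval $J(f)$ between consecutive marks placed for $f$.

A *grid of order $k$* for windows $P,Q$ is a family of distinct edges $g_{ab}$, $1\le a,b\le k$, each containing a breakpoint of both windows, such that $P$ visits them in the lexicographic order of $(a,b)$ and $Q$ in that of $(b,a)$. Put $K=10^5$ and $G=10K+1$. The next lemma is the main step.

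**Lemma 4.** *Let $P,Q$ be clear for $B$, and let $f$ be an edge for which they have the same interval $J=J(f)$. Then they have no grid of order $G$ whose breakpoints all occur at times in their respective intervals $I(f)$.*

**Proof.** Suppose such a grid exists. We shall move a short piece of $P$ along the edges to the place where $Q$ passes, and obtain a shortcut for $Q$.

*Step 1: Coordinates.* Use the coordinates of $f$. Call $(\xi,h)$ *inner* if $[h-50|\xi|,\,h+50|\xi|]\subset J$. The inner points form a convex set. By Lemma 3(ii), for either window and any time in its $I(f)$, all points of the lens are inner. In particular, $P$ and $Q$ are inner from $g_{11}$ to $g_{GG}$.

By (a), the slab $h\in J$ contains no vertex of $B$. The edges of $B$ that meet it therefore cross it completely, and are disjoint within it. By (c), a gap function that is not identically zero has no zero in $J$. Since $\xi_f=0$, the slope $b_g=d\xi_g/dh$ of any edge of $B$ with an inner point satisfies $|b_g|\le1/50$.

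*Row $a$* is the part of $P$ from $g_{a1}$ to $g_{aG}$, and *column $b$* is the part of $Q$ from $g_{1b}$ to $g_{Gb}$. Fix $h^*\in J$. A link joining edges $g,g'$ has *weight* $|\xi_g(h^*)-\xi_{g'}(h^*)|$. Exchanging $P$ and $Q$ if necessary, assume that the least total weight $\omega>0$ of a row or column is attained by row $a$.

Let $e=g_{a,5K+1}$ be the middle grid edge of this row. Let $x^-,y,x^+$ be the breakpoints of $Q$ on $g_{a1},e,g_{aG}$, respectively.

Among the gap functions belonging to links of row $a$, choose $\ell$ with $|\ell(h^*)|$ largest. There are at most $3W$ links, so $1\le\omega/|\ell(h^*)|\le5W$. Define

$$\lambda(h)=\omega\,\frac{\ell(h)}{\ell(h^*)},\qquad \zeta(\xi,h)=\frac{\xi-\xi_e(h)}{\lambda(h)},\qquad \eta=10^{-5}W^{-2}.$$

The function $\lambda$ is positive on $J$. For an edge $g$ of $B$ crossing the slab, write $\zeta_g(h)=\zeta(\xi_g(h),h)$. Call $g$ *steady* if $|\zeta_g(h)|\le4K$ for some $h\in J$. Then

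$$\text{for steady }g,\ \ \zeta_g\text{ moves monotonically along a segment of length at most }\eta. \tag{2}$$

Indeed, $\zeta_g$ is a quotient of affine functions, so it moves monotonically along a line. Each coordinate is a ratio $\ell'/\ell$ times a constant of absolute value between $1/(5W)$ and $1$. Apply (c) with $j=4\cdot10^5W^2$: a nonconstant ratio takes none of the values $i/j$ on $J$, and hence varies by at most $\eta/4$.

This proves (2) even with $4K+1$ and $\eta/2$ in place of $4K$ and $\eta$. If $\lambda$ is constant, we can therefore tilt it slightly about $h^*$ and retain (2). Reversing the axis if necessary, we have

$$\lambda=\kappa H,\qquad H=h-h_0>0\ \text{ on }J,\qquad 0<\kappa\le W.$$

Let $O$ be the point at height $h_0$ on the line of $e$. For $x$ in the slab,

$$x-O=H\,\bigl(b_e+\kappa\zeta(x),\,1\bigr).$$

Thus $\zeta$ is central projection from $O$, up to translation and scale, and it takes segments to segments. The *$\zeta$-length* of a curve is the length of its image. Its *swing* is $1/\kappa$ times the length of its projection on the unit sphere about $O$.

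The *zone* is the convex set of inner points with $|\zeta|\le2K$. At a point of the zone, $|\xi|\le H/50$, and we claim that $|\xi_e(h)|\le H/25$. Otherwise $|\xi_e|\le2|\xi-\xi_e|$, so $f$ is steady. Then $|\xi_e|/H=\kappa|\zeta_f|$ varies by at most $\kappa\eta\le10^{-5}$, yet it is at most $1/50$ at the height of $y$. This contradiction proves the claim.

It follows that $|b_e+\kappa\zeta|\le1/10$ in the zone. Hence the swing of a curve in the zone is between $0.99$ and $1$ times its $\zeta$-length.

*Step 2: A short curve through $y$.* We construct a polygonal curve $c$ at the constant height of $y$, running from $y$ to a point of $g_{a1}$. It will have $\zeta$-length at most $3$, start into the interior of $F$, and meet the triangles of $B$ only at its ends. For now it may meet other triangles.

At each height in $J$, the triangles of $B$ cut out a plane straight-line graph with at most $3W$ vertices $\zeta_g(h)$, each of degree at most two. By (b) and (c), its *order type* is independent of the height. Here order type means the orientations of all triples and the orders of collinear points. Both triangles at $e$ belong to $B$, and one of the two sectors between them is free.

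Every edge carrying a breakpoint of row $a$ has $|\zeta_g(h^*)|\le1$. By (2), the row has $\zeta$-length at most $1+6W\eta$. Take its part from $e$ back to $g_{a1}$, and push it slightly into the interior of $F$, keeping the ends fixed. This is possible because $F$ is a manifold with boundary. We obtain a polygonal curve $\pi(\tau)$ in the slab, of $\zeta$-length less than $2$. The height was monotone on each of at most $3W$ links. So, if the push is small enough, a steady vertex travels at most $4W\eta$ in all as the height follows that of $\pi$.

In the cross-section through $\pi(\tau)$, let $u(\tau)$ be the infimum of the $\zeta$-lengths of curves from the free sector at $e$ to $\pi(\tau)$ that avoid the graph. It tends to zero at the start of $\pi$. It is the length of a taut route that turns at each vertex at most once.

Which vertex sequences give admissible routes depends only on the order type of the vertices together with $\zeta(\pi(\tau))$. This changes at finitely many times. The function $u$ is continuous at those times too, as one sees by comparing $\pi(\tau)$ with a fixed nearby point that is not collinear with two vertices.

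While $u\le3$, all vertices on a shortest route are steady. So $u$ increases no faster than the speed of $\zeta(\pi)$ plus twice the sum of the speeds of the steady vertices. Throughout, therefore,

$$u\le2+2\cdot3W\cdot4W\eta<2.1.$$

Near the end of $\pi$ we thus find a height with a taut route from $e$ to $g_{a1}$ of length less than $2.2$. The same vertex sequence is admissible at the height of $y$, where (2) bounds its length by $2.3$. Pushing it off the graph gives $c$.

*Step 3: A conservation law.* On a path with position $x$ and unit direction $w$, put $r=|Ox|$, and let $\theta$ be the angle between $w$ and $x-O$. Define

$$\mu=|(x-O)\times w|=r\sin\theta,\qquad \nu=(x-O)\cdot w=r\cos\theta.$$

Swing accumulates at rate $\mu/(\kappa r^2)$ per unit length. Along a link, $\mu$ is constant and $\nu$ increases at unit rate.

Call a path *tame* if it is shortest between its ends, lies in the zone, and has all its breakpoints on edges of $B$. These edges are steady. By (1), at a breakpoint on $g$ both $\mu$ and $\nu$ jump by at most twice the distance from $O$ to the line of $g$. Let $S\le\infty$ be the length of the range of $1/H$ over $J$. Since

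$$\zeta_g=\text{const}+\frac{\xi_g(h_0)-\xi_e(h_0)}{\kappa H},$$

property (2) bounds that distance by $\kappa\eta/S$. Hence on a tame path the jumps of $\mu$, and those of $\nu$, have total size at most

$$\delta=6W\kappa\eta/S.$$

Follow $Q$ from $y$ towards $x^-$ or towards $x^+$. Either it reaches $|\zeta|=2K$, or it stays in the zone and traverses $5K-1$ whole columns, each of weight at least $\omega$. In the second case its $\zeta$-length is at least $5K-1-6W\eta$. In both cases it accumulates swing greater than $K$ within the zone. So $Q$ has a tame subpath $Q_0$, between $x^-$ and $x^+$, with swing exactly $K$ on each side of $y$. Let $\mu_0>0$ be the maximum of $\mu$ on $Q_0$.

For a segment with inner ends $x_1,x_2$, we have

$$\int\frac{d\tau}{r^2}\le\int\frac{d\tau}{H^2}=\frac{|x_1x_2|}{H_1H_2}\le\frac{|H_1-H_2|+|\xi_1|+|\xi_2|}{H_1H_2}\le5S.$$

For the last inequality, move $H_1$ away from $H_2$ by $|\xi_1|$. The new value is at most $2H_1$ and still corresponds to a height in $J$, so $|\xi_1|/(H_1H_2)\le2S$. The term $|\xi_2|$ is treated alike.

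There are at most $4W$ links in $Q_0$, whence $2K\kappa\le20WS\mu_0$. Therefore

$$\delta\le\mu_0/100,\qquad\text{and}\qquad0.99\mu_0\le\mu\le\mu_0\ \text{ on }Q_0. \tag{3}$$

If $S=\infty$, this holds because $\delta=0$.

*Step 4: Points near $Q$.* Let $p$ and $q$ now denote the points of $Q_0$ at swing $1000$ before and after $y$. Put $U=\kappa\mu_0$. We claim that

$$\operatorname{ex}(x^-,p)>10^4U,\qquad\operatorname{ex}(q,x^+)>10^4U. \tag{4}$$

Since $|\zeta(x^-)|\le2$, the angle between $x^-$ and $p$ at $O$ is at most $1002\kappa$. The part of $Q_0$ before $p$ has swing $99000$. Construct a curve from $x^-$ to $p$, ignoring obstacles, with the same function $r(\tau)$ as $Q$. Its direction from $O$ stays fixed until $Q_0$ begins. It then moves along a great circle to the direction of $p$, at no more than half the angular speed of $Q$.

This curve has speed at most $1$ everywhere, and at most $1-\frac38\sin^2\theta$ during the second stage. Integrating over that stage gives

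$$\operatorname{ex}(x^-,p)\ge\frac38\int\frac{\mu^2}{r^2}\,d\tau\ge\frac38\cdot0.99\cdot99000\,U>10^4U.$$

The other half of (4) is symmetric.

For $z\in F$, let $\sigma(z)=d(p,z)+d(z,q)-d(p,q)$. Call $z$ *near* if $\sigma(z)\le1000U$. For a near point, (4) gives

$$\varphi(z)\ge\varphi(q)-d(z,q)=\varphi(p)+d(p,z)-\sigma(z)>\varphi(x^-)+|x^-z|,$$

$$\varphi(z)\le\varphi(p)+d(p,z)=\varphi(q)-d(z,q)+\sigma(z)<\varphi(x^+)-|zx^+|.$$

That is, $\hat x^-\prec\hat z\prec\hat x^+$. Now $B$ covers $Q$, and the times between $x^-$ and $x^+$ belong to $I(f)$. Using Lemma 1 for the last assertion, we conclude:

$$\text{a near point is inner, lies on no triangle outside }B,\text{ and is not on }g_{a1}. \tag{5}$$

*Step 5: The curve $c$ stays near.* Put $r_0=|Oy|$ and $\theta_0=\mu_0/r_0$. The Euclidean length of $c$ is at most $3\kappa r_0$. We claim that, at any near point $z$ of $c$ in the interior of $F$, the upper derivative of $\sigma$ along $c$ is at most $200\theta_0$.

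This is immediate if $\theta_0\ge1/100$, since $\sigma$ is 2-Lipschitz along curves in $F$. Suppose $\theta_0<1/100$. Then $|\nu|\ge0.99r_0$ at $y$, with the same sign on both links by (3). The claim is symmetric in $p$ and $q$, so we may traverse $Q_0$ in the direction that makes this sign positive.

At arc length $\tau$ after $y$, we have $r\ge\nu\ge0.9r_0+\tau$. Integrating the swing gives $K\kappa\le\theta_0/0.9$. Thus the length

$$\rho=1000\kappa r_0/\theta_0\qquad\text{satisfies}\qquad\rho\le r_0/90,\quad\rho\theta_0^2=1000U.$$

Within distance $3\rho$ of $y$, we have $|r-r_0|\le r_0/30$. By (3), $p$ and $q$ are therefore at arc lengths between $0.9\rho$ and $1.1\rho$ from $y$. Between them $\nu>0$ and $1-\cos\theta\le\sin^2\theta\le1.1\theta_0^2$. As $dr/d\tau=\cos\theta$, it follows that

$$d(p,q)-(|Oq|-|Op|)\le3\rho\theta_0^2.$$

Let $\gamma$ consist of a shortest path from $p$ to $z$ followed by one from $z$ to $q$. All its points are near. Its length is at most $3\rho$, it stays within $3\rho$ of $y$, and

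$$\int_\gamma(1-\cos\theta)\,d\tau\le4\rho\theta_0^2. \tag{6}$$

By Cauchy–Schwarz, $\int_\gamma\sin\theta\,d\tau\le5\rho\theta_0$, so the swing of $\gamma$ is at most $6000$. Together with (5), this keeps $\gamma$ in the zone and makes both its parts tame.

Each part has length at least $\rho/2$, because $|py|,|qy|\ge0.89\rho$ and $|yz|\le3\rho\theta_0/1000$. By (6), each has a point with $1-\cos\theta\le8\theta_0^2$. At that point $\mu\le4.2\mu_0$ and $\nu\ge0.9r_0$. Step 3 now gives $\sin\theta\le5\theta_0$ and $\nu>0$ at $z$, on both parts. So the directions $w_1,w_2$ in which $\gamma$ enters and leaves $z$ satisfy $|w_1-w_2|\le16\theta_0$.

Move $z$ by a small vector $v$, changing $\gamma$ only within a fixed free ball about $z$. Its length changes by $v\cdot(w_1-w_2)+O(|v|^2)$. This proves the claim.

Finally, follow $c$ from $y$, where $\sigma=0$, until it next meets the boundary of $F$. By the claim and continuity, $\sigma$ never exceeds $200\theta_0\cdot3\kappa r_0=600U$ on the way. The meeting point is thus near. By (5) it lies on a triangle of $B$, so it is the end of $c$. But that end lies on $g_{a1}$, contradicting (5). □

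**Lemma 5.** *The windows that are clear for $B$ have $2^{O(W)}$ signatures.*

**Proof.** Such a window has at most $3W$ breakpoints. All of them are on open edges of $B$, because vertices are marks. Its *type* records:

1. which intervals $I(f)$ are nonempty, the corresponding $J(f)$, and the order, with ties, of the endpoints of the $I(f)$;
2. the set of edges in its signature;
3. how many breakpoints occur at each of those endpoints, and between each two consecutive ones.

The first item is determined by polynomially many semialgebraic conditions of bounded complexity on $(p,q,D)\in\mathbb R^7$. A set of $m$ polynomials of bounded degree in seven variables has $m^{O(1)}$ sign patterns [2], so this item has polynomially many values in $W$. The other two have $2^{O(W)}$ values.

The type determines the interval $N(f)$ of positions in the signature whose times belong to $I(f)$. If $f$ occurs in the signature, its own position lies in $N(f)$.

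Suppose that $P,Q$ have the same type and a grid of order $k=2G+3$. Exchanging them if necessary, assume that the position of the central edge $g_{G+2,G+2}$ in $P$ is at most its position in $Q$. Take $f=g_{1k}$. The interval $N(f)$ contains the positions of $f$ in both windows. It therefore contains the positions in $P$ of all $g_{ab}$ with $2\le a\le G+1$, and the positions in $Q$ of all $g_{ab}$ with $G+3\le b\le2G+2$. These indices give a grid forbidden by Lemma 4.

Fix one window of a given type. Every signature of that type is a permutation of its signature, and we have shown that this permutation avoids one fixed pattern, the transposition of a $k\times k$ array. Marcus and Tardos [8] proved that for every fixed pattern there is a constant $C$ such that at most $C^m$ permutations of $m$ elements avoid it. Each type thus has $2^{O(W)}$ signatures. □

**Theorem 1.** *In any scene with $n$ triangles and arbitrary real coordinates, the shortest paths from a given point to all other points have $2^{O(n)}$ different signatures.*

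**Proof.** Fix one of the sequences in Lemma 2. A single link covered by $B_i$ has at most $(6|B_i|+1)^2$ signatures. By Lemmas 3(i) and 5, the $i$th window has $2^{O(|B_i|+1)}$ possible signatures. These determine the signature of the whole path, and $\sum(|B_i|+1)=O(n)$. □

## 3. The algorithm

The preceding proof uses the unknown function $\varphi$, so it does not list the signatures for us. We discover them in order of distance, in the spirit of the continuous Dijkstra method [9]. From now on the vertices, $s$ and the target $t$ have integer coordinates of at most $L$ bits.

We use real quantifier elimination in the following form [2, 12]. Suppose a formula has a bounded number of free variables, a bounded number of quantifier blocks of sizes $k_1,k_2,\dots$, and $m$ integer polynomials of degree at most $\Delta\ge2$. Then an equivalent quantifier-free formula can be computed in time $(m\Delta)^{O(\prod k_i)}$ times a polynomial in its bit length. The number and degrees of the resulting polynomials are $(m\Delta)^{O(\prod k_i)}$.

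Let $\alpha$ be a sequence of distinct vertices and open edges. An *$\alpha$-path to $x$* is a broken line from $s$ to $x$, with links of positive length, whose breakpoints lie on the successive elements of $\alpha$ and satisfy (1) on the edges. Let $\Gamma_\alpha\subset\mathbb R^4$ be the set of pairs $(x,D)$ for which an $\alpha$-path to $x$ exists, has length $D$, and lies in $F$.

**Lemma 6.** *A quantifier-free description of $\Gamma_\alpha$, by $2^{O(n)}$ polynomials of degree $2^{O(n)}$, can be computed in time $2^{O(n)}L^{O(1)}$.*

**Proof.** We first recall why the $\alpha$-path to $x$ is unique (compare [13]). Length is a convex function of the positions of the breakpoints on the lines of their edges, and (1) says that an $\alpha$-path is a critical point. In any nonzero variation, the first breakpoint that moves does so in a direction not parallel to its incoming link. The second derivative is therefore positive, and the critical point is the unique minimum.

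Ignoring obstacles, the existence of an $\alpha$-path of length $D$ is expressed by $O(n)$ equations and inequalities of bounded degree in $O(n)$ variables. With $O(n)$ auxiliary variables and a sum of squares, these become one equation of bounded degree. Eliminating all variables except $(x,D)$ takes time $2^{O(n)}L^{O(1)}$.

Using the arrangement of the planes of the triangles, divide the interiors of the obstacles into $n^{O(1)}$ relatively open simplices. For each link and each simplex, repeat the elimination with the added requirement that the two meet. By uniqueness, all these formulas concern the same path. So $\Gamma_\alpha$ is the first set minus the union of the others. □

Near a vertex, a path can cross many edges within an arbitrarily short distance, so we must be able to append several edges at once. A *fan* at a vertex $v$ is a sequence of distinct edges at $v$ whose directions, joined consecutively by minor arcs of the unit sphere, form a simple curve. A *tail* is a fan or a single vertex.

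**Lemma 7.** *There are $2^{O(n)}$ tails, and they can be listed in time $2^{O(n)}L^{O(1)}$. For some $\varepsilon>0$ depending on the scene, the breakpoints on any portion of length at most $\varepsilon$ of a shortest path give either a tail or the empty sequence.*

**Proof.** A sufficiently small perturbation puts the directions at $v$ in general position and keeps every fan simple. The fans then give crossing-free paths in one drawing of a complete graph. Any drawing of a graph with $k$ vertices has $2^{O(k)}$ crossing-free subgraphs [1]. Prefixes of fans are fans, so backtracking lists them within the stated time.

By compactness, choose $\varepsilon$ so that the vertices, closed edges and triangles meeting any ball of radius $\varepsilon$ share a vertex. Consider a portion with at least two breakpoints in such a ball, with common vertex $v$. Trim it to its first and last breakpoints.

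None of its links lies on a line through $v$. Such a link would have an end on an open edge at $v$ and be parallel to that edge, contrary to (1). In particular, all the breakpoints are on open edges at $v$.

Suppose two points of the portion lie on one ray from $v$. A triangle meeting the segment between them contains that segment, since it contains $v$ and its opposite edge misses the ball. Hence the segment lies in $F$, and the shortest path follows it. We have just excluded this. So projection from $v$ is injective on the portion, and its edges form a fan. □

The algorithm maintains a set $\mathcal S$ of sequences, initially containing only the empty one. It repeats the following round, for which it need not know $\varepsilon$.

1. Form the set $\mathcal C$ consisting of $\mathcal S$ and all sequences without repetitions obtained by appending a tail to a member of $\mathcal S$.
2. Let $\psi(x)$ be the least $D$ with $(x,D)\in\Gamma_\alpha$ for some $\alpha\in\mathcal C$. Give each $\alpha\in\mathcal C\setminus\mathcal S$ the *key* $\inf\{\psi(x):(x,\psi(x))\in\Gamma_\alpha\}$, where $\inf\emptyset=\infty$.
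3. If no key is finite, stop. Otherwise add to $\mathcal S$ one sequence with least key.

**Theorem 2.** *Given a scene with $n$ triangles and points $s,t\in F$, all with $L$-bit integer coordinates, we can compute a shortest path from $s$ to $t$, or report that none exists, in deterministic time $2^{O(n)}L^{O(1)}$. The length and breakpoints are given as real algebraic numbers. Within the same time we obtain every signature of a shortest path from $s$, with a semialgebraic description of the set of points for which it is optimal.*

**Proof.** We show by induction that every member of $\mathcal S$ is the signature of a shortest path from $s$. Let $D^*$ be the infimum of the lengths of shortest paths whose signatures are outside $\mathcal S$.

A shortest path of length less than $D^*+\varepsilon$ consists of a prefix with signature in $\mathcal S$, followed by a portion of length at most $\varepsilon$. By Lemma 7, its signature is in $\mathcal C$. Since $\psi\ge\varphi$ everywhere, we have $\psi(x)=\varphi(x)$ whenever $0<\varphi(x)<D^*+\varepsilon$.

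If $D^*$ is finite, some missing signature therefore has key less than $D^*+\varepsilon$. So does the selected sequence $\alpha$. There is then a free $\alpha$-path to some $x$ of length $\psi(x)<D^*+\varepsilon$. At this point $\psi(x)=\varphi(x)$, so $\alpha$ is a signature.

If $D^*=\infty$, all signatures have been found, and $\psi=\varphi$ away from $s$. A finite key would exhibit another signature, so the algorithm stops.

By Theorem 1 there are $2^{O(n)}$ rounds, and $|\mathcal C|=2^{O(n)}$ throughout. Given the descriptions of Lemma 6, a comparison of two keys is a sentence with a bounded number of variables and $2^{O(n)}$ polynomials of degree $2^{O(n)}$. It is decided in time $2^{O(n)}L^{O(1)}$. The same bound applies to computing the regions $\{x:(x,\psi(x))\in\Gamma_\alpha\}$ and the value $\psi(t)$. Once an optimal signature for $t$ is known, each coordinate of each breakpoint takes one more elimination as in Lemma 6. □

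## 4. Discussion

Can the exponent be made sublinear? The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{ck})$. By sparsification [7] and the textbook reductions, it rules out time $2^{o(k)}$ times a polynomial in the input length for PARTITION with $k$ numbers. We reduce that problem to a scene of linear size. The device of slotted plates comes from Canny and Reif [4], and its planar form as a touring problem from [6].

**Theorem 3.** *Unless ETH fails, no algorithm decides whether $d(s,t)$ is at most a given $O(L)$-bit rational in time $2^{o(n)}L^{O(1)}$, even for scenes consisting of one nonconvex polyhedron.*

**Proof.** Given positive integers $a_1,\dots,a_k$, we ask whether some signed sum is zero. Put $A=\sum a_i$ and $R=1000kA$. Let $(x,y)^\pm$ denote the plane segment with center $(x,y)$, slope $\pm1$ and horizontal extent $20A$. Stage $i$ consists of the following six sets, translated by $(4iR,0)$. Each set is the union of the segments in its row.

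| Set | Upper choice | Lower choice |
|---|---|---|
| 1 | $(0,0)^+$ | $(0,0)^+$ |
| 2 | $(0,R+a_i)^+$ | $(R,0)^-$ |
| 3 | $(0,R+a_i)^+$ | $(R,-R-a_i)^-$ |
| 4 | $(3R,R-a_i)^-$ | $(2R,-R+a_i)^+$ |
| 5 | $(3R,R-a_i)^-$ | $(2R,0)^+$ |
| 6 | $(3R,0)^-$ | $(3R,0)^-$ |

A *tour* goes from $s_0=(0,0)$ to $t_0=(4(k+1)R,0)$ and visits these $6k$ sets in order. Put $X=(6k+4)R$.

Regard the segments as half-silvered mirrors, and send a ray from $s_0$ to the right. With the upper choice it is reflected at sets 1, 2, 4, 6, and with the lower choice at sets 2, 3, 4, 5. In either case it visits all six sets and travels $2R$ vertically. It leaves the stage horizontally, displaced by $2a_i$ or $-2a_i$. It therefore reaches the vertical line through $t_0$ after length $X$, at ordinate $Y=2\sum\pm a_i$.

Unfolding the reflections shows that any tour making these choices has length at least $\sqrt{X^2+Y^2}$. If $Y=0$, the ray itself is a tour of length $X$.

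A tour might also mix the two choices within a stage. Move each visit to the center its segment would have for $a_i=0$. This changes the length by at most $192kA$. After this move an unmixed stage has length $5R$, while checking the choices shows that a mixed stage has length at least $(3+\sqrt8)R$. So a mixed tour has length greater than $X+1$.

The shortest tour thus has length $X$ if some signed sum is zero, and at least $X+1/X$ otherwise.

Now take a closed hollow box over the figure and divide its cavity by $6k$ horizontal plates. Cut thin slots in the $j$th plate around the segments of the $j$th set. Place $s$ over $s_0$ in the lowest chamber, and $t$ over $t_0$ in the highest. With $\varepsilon=1/(100kX)$, make the cavity's height at most $\varepsilon$ and keep each slot within $\varepsilon$ of its segment. Then $d(s,t)$ differs from the length of the shortest tour by at most $12k\varepsilon$, so the threshold $X+1/(2X)$ separates the two cases. After scaling to integers, this polyhedron has $n=O(k)$ and $L=O(\log(2kA))$. □

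The constant in the exponent of Theorem 1 is enormous, because the forbidden pattern is large. The algorithm itself uses neither marks nor patterns. It performs one round for each signature that really occurs, so a better count would improve its analysis directly. The algebraic computations would still keep it far from practical.

Our proof concerns one source and disjoint obstacles with manifold boundaries. It does not treat overlapping obstacles in terms of their original size, or higher dimensions. It also leaves open the question raised in [10] of whether the exact problem belongs to NP.
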